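# The cost of completeness in symbolic abstraction of bounded input linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic model of a stabilizable linear system with bounded inputs can be made sound, $\epsilon$-proximate, and complete up to a trimming $\rho$ of the input set. We determine, up to constant factors, how many states such a model needs on a large compact region. The sampling time $\tau$ is fixed, $\rho\le\epsilon$ are small, and one relation witnesses all three properties. Consider a single-input system of dimension $n$ with no eigenvalue on the imaginary axis and with $d$ unstable eigenvalues, all real. The least number of states has order $\epsilon^{-n}(\epsilon/\rho)^s$. For one unstable eigenvalue $\lambda$, the exponent is $s=\min\{1,\ln 2/(\lambda\tau)\}$, the dimension of a self-similar set, so slow sampling makes it arbitrarily small. For $d\ge2$ this saving disappears and $s=d$ for every $\tau$. Exponents add when such systems run in parallel with separate inputs.

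## 1 Introduction

Controller synthesis on a symbolic model relies on a relation between the states of the model and those of the sampled system. Following Adimoolam [1], we ask three things of this relation.

1. *Proximity:* related states are within distance $\epsilon$.
2. *Soundness:* the system can match each move of the model.
3. *Near-completeness:* the model can match each move of the system whose input stays more than $\rho$ away from the input bounds.

Adimoolam obtains these properties for stabilizable linear systems through trimmed-input approximate bisimulation. His model is a uniform grid, and its trimming is proportional to its precision. To reach trimming $\rho$ on a compact region of $\mathbb R^n$, it therefore uses order $\rho^{-n}$ states, even if a much coarser precision would do. We ask how far this number can be reduced.

### Related Work

Pola, Girard and Tabuada [10] construct approximately bisimilar models of incrementally stable systems. Tabuada [12] uses stabilizing feedback to obtain sound models, an idea that [1] extends to bounded inputs. Liu [8] constructs sound and approximately complete finite abstractions of nonlinear systems, with a margin on state disturbances, and leaves their complexity aside.

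On the negative side, [10, Example 4.2] shows that $\dot x=x$ has no countable approximately bisimilar model. That argument follows two trajectories to infinity, whereas we require completeness only inside a compact region. Delimpaltadakis and Gleizer [5] prove size lower bounds for autonomous systems, where no input can correct an error. The closest precedent for our Cantor construction is due to Fan and Tarraf [6]. They obtain finite bisimulations of stable systems with finite input alphabets from gaps in the set of forced responses. We know of no earlier matching bounds for trimmed-input models on compact regions.

Our proofs borrow the relaxed upper limits of Barles and Perthame [2], iterated function systems with several arguments [9], and the covering argument familiar from blenders [4]. The contrast we find between one and several dimensions resembles the Beckman–Quarles theorem [3].

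### Our approach

Fix $\tau$ and a sufficiently large compact region. For stabilizable single-input systems without imaginary eigenvalues, and small $\rho\le\epsilon$, we show that the least size has order $\epsilon^{-n}(\epsilon/\rho)^s$ in the following cases.

- **One unstable eigenvalue $\lambda$.** Here $s=\min\{1,\ln2/(\lambda\tau)\}$. When $e^{\lambda\tau}>2$, fine cells are needed only near a Cantor set and its preimage points. At fixed precision this improves on the uniform grid by a power of $\rho$, even for scalar systems.
- **$d\ge2$ real unstable eigenvalues.** Here $s=d$ for every $\tau$. Moving the switching times of a bang-bang input lets us combine points at which cells must be small into new such points. We show that these points eventually fill an open set.
- **$d\ge2$ unstable eigenvalues, not all real.** We prove $s=d$ for sufficiently small $\tau$.

The precise statement, which also covers parallel compositions, is Result 9.

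## 2 Notation

We write $\|\cdot\|$ for the maximum norm and its operator norm, $\|\cdot\|_1$ for the sum norm, and $e_i$ for the coordinate vectors. The Lebesgue outer measure of a set $S$ is $|S|$. Inputs are piecewise continuous.

The sampling time $\tau>0$ is fixed. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the system, on $\tau$ and on the region, but not on $\epsilon$ or $\rho$. We always assume $0<\rho\le\epsilon\le\epsilon_0$, with $\epsilon_0$ a sufficiently small constant.

A *channel* is a stabilizable system $\dot x=Ax+bu$, $u\in\,]-1,1[$, where $A$ has no eigenvalue on the imaginary axis. A *parallel system* is a product of finitely many channels with independent inputs.

Let $d$ count the eigenvalues of a channel with positive real part, with multiplicity. The *exponent* of the channel is

$$
s=\begin{cases}\min\{1,\ \ln2/(\lambda\tau)\}&\text{if } d=1\text{ and }\lambda\text{ is the unstable eigenvalue},\\ d&\text{if } d\ne1.\end{cases}
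$$

## 3 Near-complete models on a compact region

In the time quantized system $T$ there is a transition $x\to x'$ when an admissible input steers $x$ to $x'$ in time $\tau$. The trimmed system $T_{-\rho}$ allows only inputs with values in $]-1+\rho,1-\rho[$ in each channel.

**Definition 1.** Let $X\subset\mathbb R^n$ be compact. An *$(\epsilon,\rho)$-model on $X$* consists of a finite transition system with state set $Q$, an output map $H:Q\to\mathbb R^n$, and a relation $R\subset\mathbb R^n\times Q$. Every point of $X$ must be related to some state, and every $(x,q)\in R$ must satisfy the following.

- **(P)** $\|x-H(q)\|\le\epsilon$.
- **(S)** If $q\to q'$, then some transition $x\to x'$ of $T$ has $(x',q')\in R$.
- **(C)** If $x\to x'$ in $T_{-\rho}$ and $x,x'\in X$, then some transition $q\to q'$ has $(x',q')\in R$.

The least possible number of states is $N_X(\epsilon,\rho)$.

As in [1], matching transitions may use different inputs, so we omit input labels. Also as in [1], the same relation serves in (S) and (C). Our lower bounds use this.

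**Remark 2.** Take the trimmed open input model of [1], restricted to grid points within $\epsilon$ of $X$. For sufficiently large $\tau$ it satisfies Definition 1 with trimming $O(\epsilon)$. One constant in [1] needs adjusting: the norm of the feedback matrix $C$ should be replaced by $\sup_{t\ge0}\|Ce^{(A+BC)t}\|$, since a stable matrix exponential can have norm above one.

### 3.1 The unstable part of a channel

A linear change of coordinates alters $\epsilon$ by a constant factor. Multiplying $\epsilon$, or both $\epsilon$ and $\rho$, by a constant alters our bounds only by a constant factor. We may therefore choose coordinates freely.

Split a channel into its unstable part $(A_+,b_+)$ on $\mathbb R^d$ and its stable part on $\mathbb R^{n-d}$. The pair $(A_+,b_+)$ is controllable. Put

$$M=e^{A_+\tau},\qquad \gamma(t)=e^{-A_+t}b_+,\qquad w(u)=M\int_0^\tau\gamma u\,dt,\qquad W=\{w(u):|u|\le1\}.$$

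One period maps $x$ to $Mx+w(u)$. An input $u$ steers $x$ to $x'$ in $\ell$ periods exactly when

$$x=M^{-\ell}x'-\int_0^{\ell\tau}\gamma u\,dt.\tag{1}$$

We use three standard facts.

- **(F1)** By controllability, each $e\in\mathbb R^d$ can be steered to $0$ in one period by an input of magnitude $O(\|e\|)$.
- **(F2)** There is a norm in which $M^{-1}$ is a strict contraction. A large closed ball $D$ about $0$ in this norm satisfies $M^{-1}(D-W)\subset\operatorname{int}D$. Likewise, there is a norm $|\cdot|_-$ in which one period of the stable part contracts by a factor $\vartheta<1$. Every large ball about $0$ in this norm is forward invariant for inputs $|u|\le1$. Fix one such ball $D_-$.
- **(F3)** The set $K=\{-\int_0^\infty\gamma u\,dt:|u|\le1\}$ is convex and symmetric, and $0\in\operatorname{int}K$. By (F2), $K\subset\operatorname{int}D$. For $0<\beta\le1$, every point of $\beta K$ can be steered into $\beta K$ in one period with $|u|\le\beta$.

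When $d=1$ we rescale so that $W=[-1,1]$ and $b_+>0$. We then write

$$a=e^{\lambda\tau},\qquad g_\pm(x)=(x\pm\kappa)/a,$$

with $\kappa$ specified at each use. The self-similar set of these two maps has dimension $s$ [7].

## 4 Construction of small models

The first lemma attaches the stable coordinates by the contraction argument of [10]. Let $X_+$ be the projection of $X$ to the unstable coordinates.

**Lemma 3.** Let $\mathcal I$ be a finite cover of $X_+$ by sets of diameter at most $\epsilon$. Suppose each $I\in\mathcal I$ has the following property.

> $(*)$ If $x\in I$, $|u|<1-\rho$ and $x'=Mx+w(u)\in X_+$, then there is $I'\in\mathcal I$ containing $x'$ such that every $y\in I$ is steered into $I'$ in one period by an input $v$ with $|v|<1$ and $\|v-u\|_{L^1}=O(\epsilon)$.

Then the channel has an $(O(\epsilon),\rho)$-model on $X$ with $O(\#\mathcal I\cdot\epsilon^{-(n-d)})$ states.

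*Proof.* Take a forward invariant ball containing the stable projection of $X$. Choose in it an $\epsilon$-net $G$ for $|\cdot|_-$ with $O(\epsilon^{-(n-d)})$ points. Replacing $u$ by an input $v$ as in $(*)$ moves a stable successor by at most $C_1\epsilon$. Let $J_g$ be the closed ball about $g\in G$ of radius $r\epsilon$, where $r=(C_1+1)/(1-\vartheta)$.

The states are the cells $I\times J_g$. The relation is membership, and the output is any point of the cell. Put $q\to q'$ when every point of $q$ has a successor in $q'$. Then (P), with precision $O(\epsilon)$, and (S) hold.

For (C), let a point of $I\times J_g$ move into $X$ under a trimmed input $u$. Choose $I'$ by $(*)$, and choose $g'\in G$ within $\epsilon$ of the successor of $g$ under $u$. Under $u$, or under any of the inputs $v$, each point of $J_g$ ends within $(\vartheta r+C_1+1)\epsilon=r\epsilon$ of $g'$. So $I'\times J_{g'}$ contains the given successor, and $I\times J_g\to I'\times J_{g'}$ is a transition. ∎

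**Proposition 4.** Every channel satisfies $N_X(\epsilon,\rho)=O(\epsilon^{-n}(\epsilon/\rho)^s)$ for every compact $X$.

*Proof.* By (F1) there is $c\in\,]0,1/2]$ such that every set of diameter at most $c\rho$ satisfies $(*)$. Indeed, add to $u$ a correction of magnitude at most $\rho$ that steers $y-x$ to zero. Covering $X_+$ by cubes of side $c\rho$ proves the claim whenever $s=d$.

It remains to treat $d=1$ and $a>2$. Set $\kappa=1-\rho/2$. Fix an interval $Y\supset X_+$ with $g_\pm(Y)\subset Y$ for all $\kappa\in[0,1]$. Let $E_0$ consist of the endpoints of $Y$ and the multiples of $\epsilon$ in $Y$. Let $E$ be the smallest set that contains $E_0$ and is invariant under $g_+$ and $g_-$.

Divide $Y$ into closed intervals of equal length between $c\rho/2$ and $c\rho$, and *mark* those that meet $E$. A *gap* is a maximal union of consecutive unmarked intervals. Let $\mathcal I$ consist of the marked intervals and the gaps. All its members have length at most $\epsilon$, and all their endpoints lie within $\rho/2$ of $E$.

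Marked intervals satisfy $(*)$. Let $I$ be a gap, take $x,u,x'$ as in $(*)$, and choose any $I'=[l,r]\in\mathcal I$ containing $x'$. We claim that $I'$ meets $]ay-1,ay+1[$ for every $y\in I$.

Suppose that $l\ge ay+1$. Since $l\le x'<ax+1-\rho$, a point $e\in E$ within $\rho/2$ of $l$ satisfies

$$ay+\kappa\le e\le ax+\kappa .$$

Then $g_-(e)\in[y,x]\subset I$, which is impossible because $I$ misses $E$. The case $r\le ay-1$ is symmetric, with $g_+$ in place of $g_-$.

So $ay+\omega\in I'$ for some $|\omega|<1$, and $|\omega-w(u)|\le(a+1)\epsilon$. If $\omega\ge w(u)$, take $v=u+t(1-u)$ with the value $t\in[0,1[$ that gives $w(v)=\omega$. Otherwise move $u$ toward $-1$ in the same way. The difference $v-u$ has constant sign, and $\gamma$ has a positive minimum on $[0,\tau]$. Hence $\|v-u\|_{L^1}=O(\epsilon)$, which proves $(*)$.

To count the cells, choose $j$ with $a^j\le\epsilon/\rho<a^{j+1}$. The points of $E$ obtained from $E_0$ by fewer than $j$ maps number $O(2^j/\epsilon)$. All other points lie in $2^j$ intervals of length $O(\rho/\epsilon)$, and each of these meets $O(1/\epsilon)$ intervals of the subdivision. There are fewer gaps than marked intervals, so

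$$\#\mathcal I=O(2^j/\epsilon)=O\big(\epsilon^{-1}(\epsilon/\rho)^s\big).$$

Apply Lemma 3. ∎

## 5 Tolerance relations and one unstable mode

Two points represented by the same symbolic state can each answer the trimmed moves of the other. The next definition records this for the unstable part of a channel. In Section 7 we show that every model produces such a relation.

**Definition 5.** A symmetric relation $\sim$ on $\mathbb R^d$ is an *$(\epsilon,\rho)$-tolerance* if $y\sim z$ implies both of the following.

1. $\|y-z\|\le\epsilon$.
2. Whenever $w\in W$ and $y'=My+(1-2\rho)w\in D$, there is $w'\in W$ with $y'\sim Mz+w'$.

The lower bounds will follow from this property of a channel with $d\ge1$.

> **(L)** There is a compact set $V\subset\operatorname{int}K$ such that, for all small $\rho\le\epsilon$, some measurable $\Omega\subset V$ of positive measure satisfies
> $$|S|\le C\epsilon^d(\rho/\epsilon)^s\,|\Omega|$$
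> for every $(\epsilon,\rho)$-tolerance and every set $S\subset\Omega$ of pairwise related points.

**Proposition 6.** Every channel with $d=1$ satisfies (L).

*Proof.* Set $\kappa=1-2\rho$ and $h=\kappa/(a-1)$. Define

$$\Omega_0=[-h,h],\qquad \Omega_{j+1}=g_+(\Omega_j)\cup g_-(\Omega_j).$$

These sets decrease, they lie in $K\subset\operatorname{int}D$, and $|\Omega_j|=2h\min\{1,(2/a)^j\}$.

Say that a point $o$ has *margin* $r>0$ if there are $y\sim z$ with $y\le o-r$ and $z\ge o+r$. Every margin is at most $\epsilon$.

Suppose $o=g_-(o')$ has margin $r$, where $o'\in\Omega_0$. Move $z$ to $z'=az+\kappa\ge o'+ar$. This point lies in $D$, because it is within $a\epsilon$ of $o'$. The answer of $y$ satisfies $y'\le ay+1\le o'-ar+2\rho$. So $o'$ has margin $ar-2\rho$, provided this number is positive. If instead $o=g_+(o')$, move $y$ to $ay-\kappa$ to reach the same conclusion.

The map $r\mapsto ar-2\rho$ has the fixed point $2\rho/(a-1)$. Iterating it $j$ times shows that every margin of a point of $\Omega_j$ is at most

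$$r_j=\frac{2\rho}{a-1}+\epsilon a^{-j}.$$

Consequently a pairwise related set $S\subset\Omega_j$ lies within $r_j$ of its infimum and supremum, and $|S|\le2r_j$.

Choose $j$ with $a^j\le\epsilon/\rho<a^{j+1}$, and put $\Omega=g_+g_-(\Omega_j)\subset\Omega_j$. Then $r_j=O(\rho)$ and $|\Omega|\asymp(\rho/\epsilon)^{1-s}$, which gives the inequality in (L). Finally, $\Omega$ lies in $V=\{x:|x|\le(a-1)^{-1}-2a^{-2}\}$, a compact subset of $\operatorname{int}K$. ∎

## 6 Rigidity of several unstable modes

Call an open cube $B\subset\mathbb R^d$ *rigid* if there are $C,\epsilon_0>0$ such that every $(\epsilon,\rho)$-tolerance with $\rho\le\epsilon\le\epsilon_0$ satisfies

$$y\in B,\ \ y\sim z\quad\Longrightarrow\quad\|y-z\|\le C\rho .$$

A rigid cube with $\overline B\subset\operatorname{int}K$ gives (L) with $s=d$ and $\Omega=B$. For $p\in\mathbb R^d$, write $f_p(t)=p\cdot\gamma(t)$.

### 6.1 A limit of tolerances

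**Lemma 7.** Suppose that the cube $B$ is not rigid. Then there is a function $\phi:\mathbb R^d\times\mathbb R^d\to[0,\infty]$ with the following properties, where $\phi(x)=\max_i\phi(x,e_i)$.

- **(a)** $\phi(x,\cdot)$ is subadditive and absolutely homogeneous. In particular, $\phi(x,p)\le\|p\|_1\phi(x)$.
- **(b)** $\phi(x)\le1$ on $B$, and $\phi(x)\ge1$ at some point of $\overline B$.
- **(c)** Let an input $u$ with values $\pm1$ steer $x$ to $x'\in\operatorname{int}D$ in $\ell$ periods. Suppose $uf_p$ does not change sign inside any of these sampling intervals. Then
$$\phi(x,p)\le\phi\big(x',(M^{-\ell})^{\mathsf T}p\big).$$

*Proof.* Since $B$ is not rigid, there are $(\epsilon_k,\rho_k)$-tolerances $\sim_k$ with $\epsilon_k\to0$ such that

$$\delta_k=\sup\{\|y-z\|:y\in B,\ y\sim_kz\}\quad\text{satisfies}\quad\rho_k/\delta_k\to0 .$$

Define $\phi(x,p)$ as the supremum of

$$\limsup_k\ |p\cdot(y_k-z_k)|/\delta_k$$

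over all subsequences and all pairs $y_k\sim_kz_k$ with $y_k\to x$. Put $\phi(x,p)=0$ if there are no such pairs. Note that $z_k\to x$ as well.

Part (a) is immediate, as is the first half of (b). For the second half, take pairs that nearly attain $\delta_k$. Pass to a subsequence along which they converge and their largest difference is in a fixed coordinate.

In (c), the intermediate sampled points lie in $\operatorname{int}D$ by (F2), so it suffices to treat $\ell=1$. Replacing $p$ by $-p$ if necessary, assume $uf_p\ge0$. Put $\nu=(M^{-1})^{\mathsf T}p$. Since $\nu\cdot w(v)=\int_0^\tau f_pv\,dt$, the point $w(u)$ maximizes $\nu\cdot w$ over $W$.

Take pairs $y_k\sim_kz_k$ tending to $x$. By symmetry we may order each pair so that $p\cdot(y_k-z_k)\ge0$. The points $y_k'=My_k+(1-2\rho_k)w(u)$ tend to $x'$, so they eventually lie in $D$. Their answers $z_k'=Mz_k+w_k$ satisfy $y_k'\sim_kz_k'$ and

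$$\nu\cdot(y_k'-z_k')\ \ge\ p\cdot(y_k-z_k)-2\rho_k\,\nu\cdot w(u).$$

Divide by $\delta_k$ and pass to the limit. ∎

### 6.2 Moving the switching times

Assume now that $d\ge2$ and that $A_+$ has real eigenvalues. By controllability, $p\mapsto f_p$ is an isomorphism onto a $d$-dimensional space spanned by functions $t^je^{-\lambda t}$. Here $\lambda$ runs over the eigenvalues, and $j$ is less than the multiplicity of $\lambda$.

A nonzero function in this space has at most $d-1$ real zeros, counted with multiplicity [11, Part V, Problem 75]. This has two consequences.

- The vectors $\gamma(t)$ at any $d$ distinct times are independent.
- Any $d-1$ distinct times are the zeros of some nonzero $f_p$. Such a function changes sign at these times and has no other zero.

Let $u^0(t)=(-1)^{\lfloor t/\tau\rfloor}$ be the square wave, and put $x^0=-\int_0^\infty\gamma u^0\,dt$. Under $u^0$, the point $x^0$ returns to itself every two periods.

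Put $t_i=(2i-1)\tau$ for $1\le i\le d$, and choose coordinates in which $-2\gamma(t_i)=e_i$. Let $L=M^{-2d}$. The function $f_{e_i}$ has its $d-1$ zeros at the times $t_j$, $j\ne i$. Therefore

$$L_{ij}=-2f_{e_i}(t_j+2d\tau)\ne0\qquad\text{for all }i,j.\tag{2}$$

For $\theta\in\,]-\tau,\tau[^d$, obtain $u^\theta$ from $u^0$ by moving the switch at $t_i$ to $t_i+\theta_i$, for each $i$. By (1), $u^\theta$ steers $x^0+\xi$ to $x^0+\xi'$ in $2d$ periods exactly when

$$\xi=L\xi'+\Psi(\theta),\qquad\text{where}\quad\Psi(\theta)=-2\sum_i\int_{t_i}^{t_i+\theta_i}\gamma\,dt.\tag{3}$$

The derivative of $\Psi$ at $0$ is the identity. Let $\Theta=(\Theta_1,\dots,\Theta_d)$ be its smooth local inverse. All points $x^0+\Psi(\theta)$ lie in $K$, so $x^0\in\operatorname{int}K$.

Fix an open cube $B_0$ about $0$, and put $B=x^0+B_0$. Take it so small that $\overline B\subset\operatorname{int}K$ and that $\xi-L\xi'$ lies in the domain of $\Theta$ for all $\xi,\xi'\in\overline{B_0}$.

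**Theorem 8.** If $d\ge2$ and $A_+$ has real eigenvalues, then $B$ is rigid. Hence (L) holds for every sampling time.

*Proof.* Suppose not, and take $\phi$ from Lemma 7. Write

$$\varphi(\xi)=\phi(x^0+\xi),\qquad Z=\{\xi\in B_0:\varphi(\xi)=0\}.$$

We will show that $\varphi$ vanishes on $\overline{B_0}$, contradicting (b).

**Step 1: the first zeros.** The functions $t^je^{-\lambda t}$ are nonnegative on $[0,\infty[$. So there is a basis of vectors $p$ with $f_p\ge0$ there.

Let $u$ equal a constant $\pm1$ on each sampling interval and steer $x$ to $x'\in\operatorname{int}D$ in $\ell$ periods. Applying (c) to this basis gives

$$\phi(x)\le C\|M^{-\ell}\|\,\phi(x'),$$

with $C$ independent of $\ell$. For the square wave, this yields

$$\varphi(L^\ell\xi)\le C\|L^\ell\|\,\varphi(\xi)\qquad(\xi\in B_0,\ \ell\ge1).\tag{4}$$

Since $\varphi(0)\le1$ and $L^\ell\to0$, we get $0\in Z$.

Now reverse the sign of $u^0$ on $[2j\tau,(2j+1)\tau[$. The resulting input steers $x^0+\zeta_j$ to $x^0$, where

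$$\zeta_j=2M^{-2j}\int_0^\tau\gamma\,dt .$$

The integral is nonzero, because some nonzero $f_p$ is nonnegative on $[0,\tau]$. So the points $\zeta_j$ are nonzero, tend to $0$, and lie in $Z$ for large $j$.

**Step 2: combining $d$ points.** For $\xi_1,\dots,\xi_d$ near $0$, let $F(\xi_1,\dots,\xi_d)$ be the solution $\xi$ near $0$ of

$$\Theta_i(\xi-L\xi_i)=0,\qquad i=1,\dots,d.$$

By the implicit function theorem, $F$ is smooth and vanishes at the origin. Its derivative there is the linear map $F_0$ given by

$$F_0(\xi_1,\dots,\xi_d)_i=(L\xi_i)_i .$$

We claim that near the origin

$$\varphi\big(F(\xi_1,\dots,\xi_d)\big)\le C\max_i\varphi(\xi_i).\tag{5}$$

Let $\xi=F(\xi_1,\dots,\xi_d)$ and fix $i$. Put $\theta=\Theta(\xi-L\xi_i)$ and $p_i=\nabla\Theta_i(\xi-L\xi_i)$. By (3), $u^\theta$ steers $x^0+\xi$ to $x^0+\xi_i$.

Differentiating $\Theta_i\circ\Psi$ shows that $f_{p_i}$ vanishes at the $d-1$ times $t_j+\theta_j$, $j\ne i$. So it changes sign exactly at these times. The input $u^\theta$ also switches at these times. Its other switches are at sampling instants, because $\theta_i=0$. Thus (c) applies and gives

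$$\phi(x^0+\xi,p_i)\le\|L^{\mathsf T}p_i\|_1\,\varphi(\xi_i).$$

Each $p_i$ is close to $e_i$, so (a) yields (5).

**Step 3: grids of zeros.** Put $r_j=\|\zeta_j\|$, and pass to a subsequence along which $\zeta_j/r_j\to g\ne0$. Let $Z^*$ be the set of all limits $\lim_jz_j/r_j$ with $z_j\in Z$. It contains $0$ and $g$. By (5), it is closed under $F_0$.

Define finite subsets of $\mathbb R$ by the Minkowski sums

$$\Lambda_i^1=\{0,(Lg)_i\},\qquad\Lambda_i^{k+1}=\sum_jL_{ij}\Lambda_j^k .$$

Each coordinate of $F_0$ depends on a separate argument. Induction therefore gives $\Lambda_1^k\times\dots\times\Lambda_d^k\subset Z^*$ for all $k$.

Choose $l$ with $(Lg)_l\ne0$, and choose $l'\ne l$. For an integer $m\ge1$, expand

$$\Lambda_i^{m+3}=\sum_{i_1,\dots,i_{m+2}}L_{ii_1}L_{i_1i_2}\cdots L_{i_{m+1}i_{m+2}}\,\Lambda^1_{i_{m+2}} .$$

Consider the index sequences in which exactly one of $i_2,\dots,i_{m+1}$ equals $l'$ and all other summation indices equal $l$. There are $m$ of them. Each contributes the summand $\{0,c_mL_{il}\}$, where

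$$c_m=L_{ll}^{m-1}L_{ll'}L_{l'l}\,(Lg)_l\ne0$$

by (2). Every other summand contains $0$. Hence

$$\Gamma_m:=c_m\Delta\,\{0,1,\dots,m\}^d\subset Z^*,\qquad\Delta=\operatorname{diag}(L_{1l},\dots,L_{dl}).\tag{6}$$

The matrix $\Delta$ is invertible and does not depend on $m$.

**Step 4: an open set of zeros.** Given $\xi$ and $\zeta$ near $0$, put $\xi_{ii}=\xi$ and $\xi_{i,i+1}=\zeta$, with indices modulo $d$. Put $\xi_{ij}=0$ otherwise. Define

$$\Phi(\xi,\zeta)=L^\ell F\big(F(\xi_{11},\dots,\xi_{1d}),\ \dots,\ F(\xi_{d1},\dots,\xi_{dd})\big).$$

Its derivative at the origin is $P_1\xi+P_2\zeta$, where

$$(L^{-\ell}P_1\xi)_i=L_{ii}(L\xi)_i,\qquad(L^{-\ell}P_2\zeta)_i=L_{i,i+1}(L\zeta)_{i+1}.$$

Both $P_1$ and $P_2$ are invertible by (2). Using (4) and (5), fix $\ell$ so large that $\|P_1\|<1$ and

$$\varphi(\Phi(\xi,\zeta))\le\tfrac12\varphi(\xi)\qquad\text{for all }\xi\text{ near }0\text{ and all }\zeta\in Z\text{ near }0.\tag{7}$$

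Let $\mu=\|(P_2\Delta)^{-1}P_1^{-1}P_2\Delta\|$, and fix an integer $m>\mu$. In the norm $\|\xi\|'=\|(c_mP_2\Delta)^{-1}\xi\|$, the operator norm of $P_1^{-1}$ is $\mu$.

Let $\zeta^*$ be the centre of the grid $\Gamma_m$, and let $\xi^*$ solve $\xi^*=P_1\xi^*+P_2\zeta^*$. Put

$$O=\{\xi:\|\xi-\xi^*\|'\le m/2\}.$$

For each $\xi\in O$, rounding gives $\zeta\in\Gamma_m$ with $\|\xi-\xi^*-P_2(\zeta-\zeta^*)\|'\le1/2$. For this $\zeta$,

$$\|P_1^{-1}(\xi-P_2\zeta)-\xi^*\|'\le\mu/2<m/2 .\tag{8}$$

Let $\Xi(\xi,\zeta)$ be the smooth local solution of $\Phi(\Xi,\zeta)=\xi$. By (6), for each $\zeta\in\Gamma_m$ there are points $z_j(\zeta)\in Z$ with $z_j(\zeta)/r_j\to\zeta$. Then

$$r_j^{-1}\,\Xi\big(r_j\xi,z_j(\zeta)\big)\longrightarrow P_1^{-1}(\xi-P_2\zeta)$$

uniformly on $O\times\Gamma_m$.

Fix a large $j$, so that in particular $r_jO\subset B_0$. By the strict inequality in (8), every point of $r_jO$ equals $\Phi(\xi',z)$ for some $\xi'\in r_jO$ and some $z\in Z$ near $0$. Now (7) gives

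$$\sup_{r_jO}\varphi\le\tfrac12\sup_{r_jO}\varphi .$$

This supremum is finite by (b). So $\varphi$ vanishes on $r_jO$, which has nonempty interior.

**Step 5: spreading the zeros.** Suppose that $\phi$ vanishes near $x'\in\operatorname{int}D$. Suppose also that an input $u$ with values $\pm1$ and at most one switch steers $x$ to $x'$ in one period. We claim that $\phi$ vanishes near $x$.

Since $d\ge2$, there is $p\ne0$ with $u=\operatorname{sgn}f_p$ almost everywhere on $[0,\tau]$. To find it, prescribe one zero at the switch, if there is one, and place the remaining zeros outside $[0,\tau]$.

By dominated convergence, $w(\operatorname{sgn}f_{\tilde p})\to w(u)$ as $\tilde p\to p$. So (c), applied to the input $\operatorname{sgn}f_{\tilde p}$, gives $\phi(\tilde x,\tilde p)=0$ for all $(\tilde x,\tilde p)$ near $(x,p)$. These vectors $\tilde p$ span $\mathbb R^d$, and the claim follows from (a).

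Finally, take any $\xi\in\overline{B_0}$ and an interior point $\xi'$ of $r_jO$. With $\theta=\Theta(\xi-L\xi')$, the input $u^\theta$ steers $x^0+\xi$ to $x^0+\xi'$. It has at most one switch inside each sampling interval. Applying the claim backward over the $2d$ intervals gives $\varphi(\xi)=0$. This contradicts (b). ∎

## 7 The size of the smallest model

**Result 9.** Let $\Sigma$ be a parallel system of total dimension $n$, and fix $\tau>0$. Suppose that, for each channel, either all unstable eigenvalues are real or $\tau$ is below a positive threshold depending on that channel. Let $s$ be the sum of the exponents of the channels.

Then there is $r>0$ such that, for every compact $X\supset[-r,r]^n$, there are $c,C,\epsilon_0>0$ with

$$c\,\epsilon^{-n}\Big(\frac\epsilon\rho\Big)^{s}\ \le\ N_X(\epsilon,\rho)\ \le\ C\,\epsilon^{-n}\Big(\frac\epsilon\rho\Big)^{s}\qquad(0<\rho\le\epsilon\le\epsilon_0).$$

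The upper bound holds without the condition on the unstable eigenvalues and $\tau$.

*Proof.* For the upper bound, take the product of the models of Proposition 4, each built on the projection of $X$ to its channel.

For the lower bound, index the channels by $i$. Choose $r$ so that $X$ contains $\prod_i(D_i\times D_{-,i})$. Each channel with $d_i\ge1$ satisfies (L), by Proposition 6, Theorem 8 or Proposition 10 in the Appendix. Fix $\beta<1$ with $V_i\subset\beta K_i$ for all these channels. Unstable coordinates are simply absent when $d_i=0$.

Take an $(\epsilon,\rho)$-model. Put $y\sim_iz$ when $y$ and $z$ are the $i$-th unstable parts of two points such that:

- both points are related to the same symbolic state $q$;
- both have all their stable parts in the balls $D_{-,l}$;
- at least one has all its other unstable parts in the sets $\beta K_l$.

This relation is symmetric, and (P) gives $\|y-z\|=O(\epsilon)$. We check the second condition of Definition 5.

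Let $y'=M_iy+(1-2\rho)w\in D_i$ with $w\in W_i$. Then $y\in D_i$ by (F2). The other unstable parts of the point over $y$ are within $O(\epsilon)$ of the sets $\beta K_l$, so they lie in $D_l$. By (F1) and (F3), inputs of magnitude at most $\beta+O(\epsilon)<1-\rho$ steer them into $\beta K_l$.

Together with the input that steers $y$ to $y'$, this gives a transition of $T_{-\rho}$ with both ends in $X$. By (C), it is matched by some $q\to q'$. By (S), the point over $z$ has a successor related to $q'$. The stable parts of both successors remain in their balls. Hence $\sim_i$ is an $(O(\epsilon),\rho)$-tolerance.

Let $\Omega_i$ be the sets supplied by (L), and put $\Pi=\prod_i(\Omega_i\times D_{-,i})\subset X$. Consider the points of $\Pi$ related to one symbolic state. Their $i$-th unstable parts are pairwise $\sim_i$-related, and their stable parts have diameter $O(\epsilon)$. So these points form a set of outer measure at most

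$$C\epsilon^n(\rho/\epsilon)^s\,|\Pi| .$$

These sets cover $\Pi$, and the lower bound follows. ∎

## 8 Example

The system studied in [1] is

$$\dot x=\begin{bmatrix}0&1\\-1&2\end{bmatrix}x+\begin{bmatrix}0\\1\end{bmatrix}u .$$

It is controllable and has the double eigenvalue $1$. The length of the input interval affects only constants. On a large compact region, Result 9 gives $N_X(\epsilon,\rho)\asymp\rho^{-2}$ for every fixed $\tau$. So for this system the uniform grid of [1] has optimal order in $\rho$. Non-uniform cells, a coarser precision $\epsilon\le\epsilon_0$ and a longer sampling time can change only the constant.

The linearized inverted pendulum $\ddot x=x+u$ has one unstable eigenvalue, $\lambda=1$. For $\tau\le\ln2$ the least size has order $\epsilon^{-1}\rho^{-1}$. For $\tau=2\ln2$ it has order $\epsilon^{-3/2}\rho^{-1/2}$. The construction of [1] uses order $\rho^{-2}$ states.

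Finally, take $\tau=2$ and

$$\dot x_1=x_1+u_1,\qquad\dot x_2=2x_2+u_2 .$$

With independent inputs, the exponent is $\tfrac34\ln2\approx0.52$. If one actuator drives both equations, so that $u_1=u_2$, the exponent is $2$.

## 9 Conclusion

For hyperbolic stabilizable channels with real unstable eigenvalues, and for their parallel compositions, we have found the order of the smallest sound and near-complete model on a large compact region. An unstable mode with its own actuator contributes the dimension of a self-similar set to the exponent. Several unstable modes that share an actuator contribute their full dimension at every sampling time.

The constants in Theorem 8 come from a compactness argument and are not explicit. We have not determined the exponent for non-real unstable eigenvalues under slow sampling, for eigenvalues on the imaginary axis, or for multi-input systems that do not split into channels.

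## Appendix

**Proposition 10.** Every channel with $d\ge2$ satisfies (L) for all sufficiently small $\tau$, whether or not its unstable eigenvalues are real.

*Proof.* Choose an open cube $B$ about $0$ such that each $x\in\overline B$ is steered to $0$ in time $1$ by an input $u^*$ with $|u^*|\le1/2$. Extend $u^*$ by zero. Then $\overline B\subset\frac12K\subset\operatorname{int}K$.

Fix $t_0\ge1$ with $\|e^{-A_+t}\|\le1/2$ for all $t\ge t_0$. Neither $B$ nor $t_0$ depends on $\tau$. Let $\tau\le1$ and $\ell=\lceil t_0/\tau\rceil$. In this proof, $O(\tau)$ has a constant independent of $\tau$ and $x$.

Fix $x\in\overline B$ and a coordinate $i$. Build an input $\sigma$ that equals a constant $\pm1$ on each sampling interval. On each interval, choose its sign opposite to that of the integral of $\sigma-u^*$ accumulated so far. Then $|\int_0^t(\sigma-u^*)|\le2\tau$ for all $t$.

The nonzero analytic function $f_{e_i}$ has finitely many zeros in $[0,t_0+1]$. On each sampling interval that contains one, replace $\sigma$ by $\operatorname{sgn}f_{e_i}$. Call the resulting input $u$. Then $uf_{e_i}$ does not change sign inside any of the first $\ell$ sampling intervals.

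The primitive of $u-u^*$ is $O(\tau)$ on $[0,\ell\tau]$. Integration by parts shows that $u$ steers $x$ to

$$x'=\int_0^{\ell\tau}e^{A_+(\ell\tau-t)}b_+\,(u-u^*)\,dt=O(\tau).$$

For small $\tau$, therefore, $x'\in B$ for every choice of $x$ and $i$.

If $B$ were not rigid, Lemma 7 would give

$$\phi(x,e_i)\le\|(M^{-\ell})^{\mathsf T}e_i\|_1\,\phi(x')\le\tfrac12$$

for all $x\in\overline B$ and all $i$. This contradicts part (b) of that lemma. So $B$ is rigid, and (L) follows. ∎
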